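\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}

\title{How the group sizes limit welfare maximization among EF1 allocations for two types of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider maximizing the utilitarian social welfare over allocations that are envy-free up to one item (EF1), when $n_1$ agents share one additive utility function and $n_2$ agents share another. Ma et al.\ (ISAAC 2025) asked for bounds in terms of $n_1$ and $n_2$. Let $n=n_1+n_2\ge3$ and $r=\min\{n_1,n_2\}$.

For every fixed pair $(n_1,n_2)$ and unnormalized functions, we prove that the approximation threshold is exactly $1+\frac1r$: every smaller ratio is NP-hard and every larger ratio is achievable in polynomial time. For normalized functions and a fixed pair with $\max\{n_1,n_2\}\ge3$, the threshold for the additive error is exactly $\frac1{r+1}$, and the threshold for the ratio lies between $1+\frac1{2r+1}$ and $1+\frac1{r+1}$.

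We also show that the price of EF1 is exactly $\frac{2(n-1)}{n-1+r}$ for normalized functions and $\frac nr$ for unnormalized functions, and we attain both bounds in polynomial time. For three agents with two normalized functions, this improves the ratio $\frac53$ to $\frac43$.
\end{abstract}

\section{Introduction}
We study how much social welfare an efficient algorithm can secure when indivisible items must be divided fairly between two groups of like-minded agents. We give lower bounds that depend on the sizes of the groups, and algorithms that match several of them.

There are $n$ agents $a_1,\ldots,a_n$ and a set $M$ of $m$ items. The $n_1\ge1$ agents of the {\em first type} use a non-negative additive utility function $u$, and the $n_2=n-n_1\ge1$ agents of the {\em second type} use another such function $v$. We write $r=\min\{n_1,n_2\}$. The functions are {\em normalized} if $u(M)=v(M)=1$; in the {\em unnormalized} problem there is no such requirement.

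An {\em allocation} gives the agents pairwise disjoint bundles, and it is {\em complete} if they cover $M$. Its {\em welfare} is the sum of the agents' utilities for their own bundles. An agent {\em strongly envies} a non-empty bundle if she prefers it to her own even after her favorite item in it is removed. The allocation is {\em envy-free up to one item} (EF1) if there is no strong envy.

The problem USW-EF1 asks for an EF1 allocation of maximum welfare. We denote this maximum by $OPT$, the welfare found by an algorithm by $SOL$, and the maximum welfare over all allocations by $MAX$. An algorithm has {\em ratio} $\rho$ if always $OPT\le\rho\cdot SOL$, and {\em additive error} $\delta$ if always $OPT\le SOL+\delta$. The {\em price of EF1} is the supremum of $MAX/OPT$.

\subsection{Related work}
The envy-cycle elimination (ECE) algorithm of Lipton et al.~\cite{LMM04} finds a complete EF1 allocation in polynomial time. It rotates bundles along envy cycles until some agent is unenvied, gives that agent an item, and repeats. For arbitrary normalized functions the price of EF1 is $\Theta(\sqrt n)$~\cite{BBS20,BLM21}. It is exactly $\frac87$ for two agents~\cite{LLL24}, and Kyropoulou and Voudouris~\cite{KV25} studied it for few agents with ternary functions.

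Aziz et al.~\cite{AHM23} proved NP-hardness results for USW-EF1 and gave a pseudo-polynomial algorithm for fixed $n$. Bu et al.~\cite{BLL25} gave a fully polynomial-time approximation scheme for two agents and an $n$-approximation in general. For fixed $n$, they also showed how to reach welfare $OPT$ if EF1 is relaxed by a factor $1-\epsilon$. Their lower bounds include $\frac{4n}{3n+1}$ for normalized functions with group sizes $(1,n-1)$, and $2$ for three agents with unnormalized functions.

The closest work is by Ma et al.~\cite{MCC25}, who treated two types of agents. They obtained the ratio $2$ for normalized functions, $\frac53$ for three agents with normalized functions, and the optimal ratio $2$ for three agents with unnormalized functions. Both of their normalized ratios are proved by comparing $SOL$ with $MAX$. They closed by asking for better lower bounds, or for ratios that are functions of $n_1$ and $n_2$.

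\subsection{Our contribution and organization of the paper}
Throughout, $n\ge3$. Section~2 determines how far a comparison with $MAX$ can go. The price of EF1 is exactly $\frac{2(n-1)}{n-1+r}$ for normalized functions and $\frac nr$ for unnormalized functions, and both bounds are attained in time polynomial in $n$ and the input length. The first bound is below $2$ for all group sizes, and it is $\frac43$ for three agents.

Sections~3 and~4 compare with $OPT$ and contain our main result. For fixed $n_1,n_2$ we obtain the bounds below. Every constant below a lower bound is NP-hard to achieve, and every constant above an upper bound is achieved in polynomial time.
\begin{center}
\begin{tabular}{l|ccl}
 & lower bound & upper bound & lower bound needs\\ \hline
unnormalized, ratio & $1+1/r$ & $1+1/r$ & $n\ge3$\\
normalized, additive error & $1/(r+1)$ & $1/(r+1)$ & $\max\{n_1,n_2\}\ge3$\\
normalized, ratio & $1+1/(2r+1)$ & $1+1/(r+1)$ & $\max\{n_1,n_2\}\ge3$
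\end{tabular}
\end{center}
Thus the unnormalized threshold depends on the smaller group alone, although the price $\frac nr$ is always at least $2$. The algorithm has two parts. It first finds a nearly optimal allocation in which at most one agent of each type is strongly envious. It then removes this envy at the cost of one bundle out of $n_1+1$ or out of $n_2+1$.

The running time is polynomial only for fixed $n$. Using a recent preprint on bin packing~\cite{OAI26}, we show in Section~4.2 that this is unavoidable for $r\ge2$ unless P${}={}$NP. For every fixed $r$, if the size of the larger group is part of the input, then the lower bounds on the ratio become $2$ for unnormalized functions and $\frac43$ for normalized functions. No other result depends on that preprint. Section~5 lists the remaining gaps.

\section{A $\frac{2(n-1)}{n-1+r}$-approximation for normalized functions}
We begin with some tools used in the whole paper. We write $S+g$ and $S-g$ for adding and removing an item, and set
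\[
X=\{g\in M:u(g)\ge v(g)\},\qquad Y=M\setminus X,\qquad \Delta(S)=u(S)-v(S).
\]
Let $u^-(S)=u(S)-\max_{g\in S}u(g)$, with $u^-(\emptyset)=0$, and define $v^-$ likewise. The function $u^-$ is monotone under inclusion, and
\begin{equation}\label{eq1}
u^-(S+g)\le u(S),\qquad u^-(S\cup R)\le u^-(S)+u(R).
\end{equation}
The same holds for $v^-$.

\begin{definition}
Fix two {\em levels} $\alpha,\beta\ge0$. A bundle $S$ is {\em light} if $u^-(S)\le\alpha$ and $v^-(S)\le\beta$. A bundle of the first type is {\em full} if $u(S)\ge\alpha$, and a bundle of the second type is {\em full} if $v(S)\ge\beta$. A bundle that is not full is {\em short}, and so is its owner.

The {\em tight} levels of a family of bundles are $\alpha=\max_S u^-(S)$ and $\beta=\max_S v^-(S)$.
\end{definition}

If all bundles are light, then only short agents can be strongly envious. At the tight levels, the short agents are exactly the strongly envious ones. By Eq.~(\ref{eq1}), a bundle with $u(S)\le\alpha$ and $v(S)\le\beta$ remains light after receiving any one item.

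The first lemma extends the bound $SOL\ge1$ of~\cite{MCC25} to an arbitrary starting allocation.

\begin{lemma}\label{complete}
An EF1 allocation with welfare $W$ and unallocated set $P$ can be turned in polynomial time into a complete EF1 allocation with welfare at least $W+\min\{u(P),v(P)\}$.
\end{lemma}
\begin{proof}
Run ECE from the given allocation. Whenever possible, give the unenvied agent an item of $P\cap X$ if she is of the first type, and an item of $P\cap Y$ otherwise. Rotations never lower the welfare.

If $P\cap Y$ runs out first, then each of its items $g$ adds $v(g)$ to the welfare, and each $g\in P\cap X$ adds at least $v(g)$. The total gain is at least $v(P)$. Symmetrically, it is at least $u(P)$ if $P\cap X$ runs out first.
\end{proof}

The next lemma is a special case of~\cite[Theorem 4.2]{BLL23}; we include a short proof.

\begin{lemma}\label{balanced}
For any $k\ge1$, an item set can be split in polynomial time into $C_1,\ldots,C_k$ such that $u^-(C_i)\le u(C_j)$ and $v^-(C_i)\le v(C_j)$ for all $i,j$.
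\end{lemma}
\begin{proof}
Add worthless items until the number of items is divisible by $k$. Sort the items by $u$ and cut the order into blocks of size $k$, and do the same for $v$. Regard each item as an edge between its two blocks. This $k$-regular bipartite multigraph splits into $k$ perfect matchings by K\H{o}nig's theorem. Each matching has one item from every block, and comparing consecutive blocks gives the inequalities. Finally, delete the added items.
\end{proof}

\subsection{Producing an allocation from $k$ balanced parts}
Let $D_1=\Delta(X)$ and $D_2=-\Delta(Y)$, so that $MAX=v(M)+D_1=u(M)+D_2$.

\begin{lemma}\label{parts}
Suppose that either $k=n$, or $k=n-1$ with $v(X)\le k\,v(Y)$ and $u(Y)\le k\,u(X)$. Then one can compute in polynomial time a complete EF1 allocation with
\[
SOL\ge\min\Big\{v(M)+\frac{n_1}kD_1,\ u(M)+\frac{n_2}kD_2\Big\}.
\]
\end{lemma}
\begin{proof}
Split $X$ into $C_1,\ldots,C_k$ by Lemma~\ref{balanced}, with $\Delta(C_1)\ge\cdots\ge\Delta(C_k)$. The {\em greedy run on $X$} starts with $C_1,\ldots,C_{n_1}$ and adds the other items of $X$ one at a time, each to a bundle of least $u$-value. At all times these $n_1$ bundles satisfy $\max u^-\le\min u$. Let $\ell_1$ be their least $u$-value at the end.

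The symmetric run on $Y$ ends with a partition $B_1,\ldots,B_{n_2}$ of $Y$, whose least $v$-value we call $\ell_2$. By symmetry assume $\ell_1\ge\ell_2$. Since $B_j\subseteq Y$, we have $u^-(B_j)\le v^-(B_j)\le\ell_2$.

We construct an EF1 allocation that allocates all of $Y$, and in which the set $S$ of items held by the first type has $\Delta(S)\ge\frac{n_1}kD_1$. The unallocated items then lie in $X$, so Lemma~\ref{complete} gives
\[
SOL\ge u(S)+v(M\setminus S)=v(M)+\Delta(S),
\]
as required. Note that $\Delta(C_1\cup\cdots\cup C_{n_1})\ge\frac{n_1}kD_1$. Let $t=\min_{i\le k}v(C_i)$.

\smallskip
{\em Case 1: $\ell_2\ge t$.} Stop the greedy run on $X$ as soon as its least $u$-value is at least $\ell_2$. Call that value $\alpha$, and let $\beta=\ell_2$. Give these bundles to the first type and $B_1,\ldots,B_{n_2}$ to the second type. A part that received no item has $v^-\le t\le\beta$. Every other part had $v\le u<\beta$ before its last item. Hence all bundles are light and full. Adding items of $X$ did not decrease $\Delta(S)$.

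\smallskip
{\em Case 2: $\ell_2<t$.} Give $C_1,\ldots,C_{n_1}$ to the first type and $B_1,\ldots,B_{n_2}$ to the second type. Set $\beta=t$ and $\alpha=\min_{i\le n_1}u(C_i)\ge\beta$. All the $C_i$ and $B_j$ are light.

While two of the $B_j$ are short and non-empty, move items from one to the other until the former is empty or the latter is full. The receiving bundle has $u\le v<\beta\le\alpha$ before each move, so it stays light. Afterwards at most one short bundle $Z$ is non-empty. If $k=n-1$, then $v(Y)\ge v(X)/k\ge\beta$, so some $B_j$ is full. For either value of $k$, each short bundle can therefore be matched with its own part among $C_{n_1+1},\ldots,C_k$.

Replace every empty $B_j$ by its part, which is full. If $Z$ exists, add the items of its part to it one at a time, until $v(Z)\ge\beta$ or $u(Z)\ge\alpha$. It stays light, and if $v(Z)\ge\beta$ we are done. Otherwise exchange $Z$ with a first-type bundle $C_i$ having $u(C_i)=\alpha$. Both are then full, and $\Delta(S)$ increases because $\Delta(Z)>\alpha-\beta\ge\Delta(C_i)$.
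\end{proof}

\begin{theorem}\label{priceupper}
For two types and $n\ge3$, one can compute in polynomial time a complete EF1 allocation with $MAX\le\frac nr\,SOL$. For normalized functions, one can achieve $MAX\le\frac{2(n-1)}{n-1+r}\,SOL$.
\end{theorem}
\begin{proof}
The first bound follows from Lemma~\ref{parts} with $k=n$.

For normalized functions, $D_1$ and $D_2$ have a common value $D\le1$, and $MAX=1+D$. Also $u(X)\ge D$ and $v(Y)\ge D$. If $D\ge\frac1n$, then Lemma~\ref{parts} applies with $k=n-1$, and
\[
\frac{MAX}{SOL}\le\frac{1+D}{1+rD/(n-1)}\le\frac{2(n-1)}{n-1+r}.
\]
If $D<\frac1n$, then $k=n$ gives $MAX/SOL\le\frac{n(n+1)}{n^2+r}$. This is at most $\frac{2(n-1)}{n-1+r}$ exactly when $r(n^2-n+2)\le n(n-1)^2$, which holds because $r\le\frac n2$ and $n\ge3$.
\end{proof}

\subsection{Instances to show the tightness of the ratios}
\begin{theorem}
For all $n_1,n_2\ge1$ with $n\ge3$, the price of EF1 is exactly $\frac{2(n-1)}{n-1+r}$ for normalized functions and exactly $\frac nr$ for unnormalized functions.
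\end{theorem}
\begin{proof}
Theorem~\ref{priceupper} gives the upper bounds. For the lower bounds let $n_1=r$, let $\eta>0$ be small, and take the following $n$ items.
\begin{center}
\begin{tabular}{c|cc}
 & $g_1,\ldots,g_{n-1}$ & $g_n$\\ \hline
$u$ & $1/(n-1)$ & $0$\\
$v$ & $\eta$ & $1-(n-1)\eta$
\end{tabular}
\end{center}
If an agent holds two of $g_1,\ldots,g_{n-1}$, then another agent holds nothing and strongly envies that bundle. Hence $OPT\le1+\frac r{n-1}$, while $MAX=2-(n-1)\eta$.

For unnormalized functions take $n$ items, each with $u=1$ and $v=\eta$. In an EF1 allocation nobody holds two items, so $OPT\le r+n\eta$, while $MAX=n$. In both instances let $\eta\to0$.
\end{proof}

\section{A $(1+\frac1r+\epsilon)$-approximation for fixed group sizes}
\subsection{Producing an allocation with one strongly envious agent per type}
We guess the large items and round a linear program, as is standard for multi-dimensional knapsack~\cite{FC84}. The rounding may leave many agents slightly short. They cannot simply be topped up, because the added items may cause strong envy in the other type. Our remedy is to take two supplies of items from a single bundle: one to fill the short agents, and one to compensate the other type.

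\begin{lemma}\label{round}
For fixed $n$ and $0<\epsilon<1$, one can compute in polynomial time an allocation of welfare at least $(1-\epsilon)OPT$ in which at most one agent of each type is strongly envious.
\end{lemma}
\begin{proof}
{\em The linear program.} Let $L=\lceil9n^2/\epsilon\rceil$. Enumerate all families of disjoint item sets $H_1,\ldots,H_n$ with $|H_i|\le2L$; there are at most $(m+1)^{2Ln}$ of them. Let $\lambda_i$ and $\mu_i$ be the $L$-th largest $u$-value and $v$-value in $H_i$, or $0$ if $|H_i|<L$.

For every item $g$ outside these sets, introduce variables $x_{0g},x_{1g},\ldots,x_{ng}\ge0$ with sum $1$, where $x_{0g}$ is the unallocated share. For $i\ge1$, omit $x_{ig}$ unless $u(g)\le\lambda_i$ and $v(g)\le\mu_i$. Put
\[
U_i=u(H_i)+\sum_gu(g)x_{ig},\qquad V_i=v(H_i)+\sum_gv(g)x_{ig}.
\]
With two more variables $\alpha,\beta\ge0$, impose for every agent $a_i$ the constraints
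\[
U_i-\max_{g\in H_i}u(g)\le\alpha,\qquad V_i-\max_{g\in H_i}v(g)\le\beta,
\]
where an empty maximum is $0$. Also impose $U_i\ge\alpha$ if $a_i$ is of the first type, and $V_i\ge\beta$ otherwise. Maximize the sum of the $U_i$ of the first type and the $V_i$ of the second type. Keep the family with the largest optimum $W$.

We have $W\ge OPT$. Indeed, take an optimal EF1 allocation, and let $H_i$ be the union of the $L$ best items for $u$ and the $L$ best items for $v$ in the bundle of $a_i$, or the whole bundle if it has fewer than $L$ items. That allocation, with its tight levels, is a feasible solution.

Fix the optimal $\alpha,\beta$ and compute an optimal vertex $x$. Apart from non-negativity, there is one equation per item and there are $3n$ further constraints. So at most $3n$ items have two or more positive variables. Give $a_i$ the set $H_i$ and the items with $x_{ig}=1$. All bundles are light. An agent of the first type loses at most $3n\lambda_i\le\frac{3n}Lu(H_i)$ in this rounding, and the second type is symmetric.

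\smallskip
{\em Donors.} If the first type has short agents, call the one with the largest $\lambda_i$ its {\em donor}. Among the $L$ best items for $u$ in her set $H_i$, take away the $6n^2$ with the smallest $u$-values. This costs at most $\frac{6n^2}Lu(H_i)$. Call the $3n^2$ removed items with the smallest $v$-values {\em patches}, and the other $3n^2$ {\em boosters}.

By the choice of the donor, any other short agent of the first type becomes full after receiving at most $3n$ patches. So the patches will not run out. Treat the second type symmetrically, and call the non-donors {\em active}. The welfare is now at least $(1-\frac{3n+6n^2}L)W\ge(1-\epsilon)OPT$.

The next two stages make all active agents full. They keep all bundles light and lower nobody's utility.

\smallskip
{\em Stage 1.} Repeat the following while there are short active agents of both types. Let $A$ and $B$ be the bundles of two such agents, of the first and second type respectively. If $v(A)\le\beta$, add a first-type patch to $A$. Otherwise, if $u(B)\le\alpha$, add a second-type patch to $B$. In both cases the enlarged bundle is light. If neither holds, exchange $A$ and $B$; both agents gain and become full.

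\smallskip
{\em Stage 2.} By symmetry, assume that all remaining short active agents are of the first type. We now use only first-type patches and boosters. If the second type has no active agent, add patches to each short active bundle until it is full, and raise $\beta$ until all bundles are light.

Otherwise repeat the following step while there is a short active bundle $A$. Let $g$ be an unused patch, let $B$ be an active second-type bundle of least $v$-value, and raise $\beta$ to $v(B)$. The active agents of the second type remain full.
\begin{enumerate}
\item If $v^-(A+g)\le\beta$, add $g$ to $A$. It stays light, since $u(A)<\alpha$ beforehand.
\item Otherwise $v(A)\ge v^-(A+g)>v(B)$. If $u(B)\ge\alpha$, exchange $A$ and $B$. Both agents gain and both are full.
\item Otherwise $u(B)<\alpha$ and $v(B)=\beta$. Add a booster to $B$, which stays light.
\end{enumerate}

It remains to check that the boosters suffice. Let $\beta_0$ be the level at the start of the stage, and let $\tau$ be the largest $v$-value of a patch. The set $A+g$ consists of a rounded bundle and at most $3n$ patches. So whenever $B$ needs a booster, Eq.~(\ref{eq1}) gives
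\[
v(B)<v^-(A+g)\le\beta_0+3n\tau.
\]
The owner of $B$ began the stage with utility at least $\beta_0$, and every booster adds at least $\tau$. Hence she needs at most $3n$ boosters in total, and $3n^2$ boosters are enough.

Every step of either stage uses a patch, uses a booster, or makes an agent full. The process therefore ends, and then only the donors can be short.
\end{proof}

\subsection{Removing the remaining strong envy}
The next lemma does not need $n$ to be fixed. Its exchanges are related to the two-agent local search of~\cite{BLL25}. The additional idea is to give each type one more bundle than it has agents, and to discard a bundle only at the very end.

\begin{lemma}\label{repair}
Consider an allocation in which at most one agent of each type is strongly envious. Let $U$ and $V$ be the total utilities of the two types. One can compute in polynomial time a complete EF1 allocation of welfare at least
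\begin{equation}\label{eq2}
\min\Big\{\frac{n_1}{n_1+1}U+V,\ \ U+\frac{n_2}{n_2+1}V\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let {\em group 1} consist of the $n_1$ bundles of the first type and an empty {\em spare} bundle, also regarded as of the first type. Define {\em group 2} likewise. From now on $U$ is the total $u$-value of group~1 and $V$ is the total $v$-value of group~2. Our moves decrease neither, so it suffices to prove the bound~(\ref{eq2}) for their final values. By Lemma~\ref{complete}, the allocation we construct need not be complete.

A group is {\em settled} if it has at most one short bundle. Between iterations we maintain the following invariant:
\begin{quote}
All bundles are light. An unsettled group has exactly two short bundles, one of which is its spare, and that spare is empty.
\end{quote}
It holds initially at the tight levels. Each iteration begins by lowering the levels to the tight ones, which preserves it.

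The {\em receiver} of an unsettled group is its short bundle other than the spare. The receiver of a settled group is a bundle of least value for that group's function. Thus every non-empty bundle other than the receivers is full. Denote the receivers of groups 1 and 2 by $A$ and $B$. Call a bundle {\em open} if it has $u<\alpha$ and $v<\beta$. An iteration performs the first applicable case below.

\smallskip
{\em Case 1: both groups are settled.} Discard $A$ and $B$ and give the other bundles to the agents of their types. This allocation is EF1. Lemma~\ref{complete} recovers at least $\min\{u(A),v(B)\}$, so the final welfare is at least $U+V-\max\{u(A),v(B)\}$. Since $u(A)\le\frac U{n_1+1}$ and $v(B)\le\frac V{n_2+1}$, the bound~(\ref{eq2}) holds and we stop.

\smallskip
{\em Case 2: both receivers are open.} Then $\alpha,\beta>0$. Choose bundles $F$ and $G$ with $u^-(F)=\alpha$ and $v^-(G)=\beta$. They are non-empty and not open, so neither is a receiver.

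If $F$ is in group~1, move any of its items to $A$. Otherwise, if $G$ is in group~2, move any of its items to $B$. The bundle that loses an item stays full.

In the remaining situation $F$ is in group~2 and $G$ is in group~1. Let $f$ be the best item of $F$ for $v$, and let $g$ be the best item of $G$ for $u$. Move $f$ to $B$ and $g$ to $A$, and let $F-f$ and $G-g$ change groups. We have
\[
u(F-f)\ge\alpha\ge u(G-g),\qquad v(G-g)\ge\beta\ge v(F-f).
\]
So both bundles are full in their new groups, and neither $U$ nor $V$ decreases.

In all three situations each receiver gets at most one item and stays light. The invariant is preserved.

\smallskip
{\em Case 3: some group is unsettled and some receiver is not open.} If an unsettled group has a non-open receiver, name it group~1. Otherwise name the unsettled group group~1; then group~2 is settled and $B$ is not open. In either event group~1 is unsettled, so $u(A)<\alpha$.

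If $v(B)>\beta$, raise $\beta$ to $v(B)$; all bundles of group~2 remain full. Now $v(B)\le\beta$, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $v(A)\ge\beta$;
\item[(ii)] group~2 is settled and $u(B)\ge\alpha$;
\item[(iii)] every bundle of group~2 is full.
\end{enumerate}

For the rest of the iteration keep $\beta$ fixed, and reset $\alpha$ to its tight value after each of the following transfers. Let $N$ be the spare of group~1. Perform a transfer as long as group~1 is unsettled, $u(B)<\alpha$, and some bundle $F$ of group~1 has $u^-(F)=\alpha$:
\begin{quote}
Choose $e\in F$ with $\alpha\,v(e)\le\beta\,u(e)$. Move $e$ to $A$ if $v(A)<\beta$, and to $N$ otherwise.
\end{quote}
Such an item exists, since $F$ without its best item for $v$ has $u$-value at least $\alpha>0$ and $v$-value at most $\beta$. Both $A$ and $N$ are short before the transfer, so $F$ is neither of them and $\alpha$ does not increase. The bundle $F$ stays full and $A$ stays light. As $\alpha$ never increases, we always have $\alpha\,v(N)\le\beta\,u(N)$. Thus $v(N)\le\beta$ while $N$ is short, and $N$ stays light too.

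If the transfers settle group~1, the iteration ends. Otherwise we obtain a bundle $E$ of group~2 with
\[
u(E)\ge\alpha,\qquad v(E)\le\beta,
\]
as follows. If $u(B)\ge\alpha$, take $E=B$. If not, some bundle $F\ne B$ of group~2 has $u^-(F)=\alpha$. Move its best item for $v$ to $B$, which stays light, and let $E$ be the rest of $F$.

If $v(A)\ge\beta$, let $A$ and $E$ change groups. Both are then full, and neither $U$ nor $V$ decreases. Group~1 is now settled. Group~2 has no more short bundles than at the start of the iteration, and its spare is untouched if it is unsettled. The iteration ends with the invariant preserved.

If $v(A)<\beta$, then (i) did not hold and $N$ is still empty. Under (ii) no transfer took place and $E=B$. So under either (ii) or (iii), the $n_2$ bundles of group~2 other than $E$ are full. Give them to the second type. Give $E$ and the $n_1-1$ full bundles of group~1 to the first type. This allocation is EF1, and its welfare is at least $U+V-v(E)$ because $u(E)>u(A)$. Moreover, $v(E)\le\beta$ implies $v(E)\le\frac V{n_2+1}$. The bound~(\ref{eq2}) holds and we stop.

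\smallskip
{\em Termination.} A settled group stays settled, so Case~3 occurs at most twice. In consecutive iterations of Case~2, the receivers change only when a group becomes settled. Each such iteration adds an item to a receiver and removes none from the receivers. Hence there are $O(m)$ iterations. Case~3 makes at most $m$ transfers, since each enlarges $A\cup N$.
\end{proof}

\begin{theorem}\label{main}
For all fixed $n_1,n_2\ge1$ and $\epsilon>0$, USW-EF1 with two types has a polynomial-time algorithm of ratio $1+\frac1r+\epsilon$. For normalized functions, it has a polynomial-time algorithm of additive error $\frac1{r+1}+\epsilon$ and ratio $1+\frac1{r+1}+\epsilon$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{round} with a sufficiently small parameter $\epsilon'$, and then Lemma~\ref{repair}. We get $SOL\ge\frac r{r+1}(U+V)\ge\frac r{r+1}(1-\epsilon')OPT$.

For normalized functions, $U,V\le1$ and $OPT\le2$. Therefore
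\[
SOL\ge U+V-\frac1{r+1}\ge OPT-\frac1{r+1}-2\epsilon'.
\]
Lemma~\ref{complete}, applied to the empty allocation, gives a second solution of welfare at least $1$. The better of the two has both the stated additive error and the stated ratio.
\end{proof}

\section{Lower bounds on the approximability}
Both lower bounds use one construction. It follows the idea of the reduction of Bu et al.~\cite{BLL25} for group sizes $(1,n-1)$: an agent may hold two valuable items only if the other type solves a hard partitioning problem.

Take positive numbers $c_1,\ldots,c_k$, a target $T>0$, and integers $b\ge1$, $h\ge0$ and $1\le d\le r$. A {\em cover} is a subcollection of the numbers with sum at least $T$. The instance has $n_1=r$ and $n_2=b+h$, and the following items, where $K\ge T$.
\begin{center}
\begin{tabular}{c|ccc}
 & $r+d$ {\em major} items & {\em minor} item $j$, $1\le j\le k$ & $h$ {\em fillers}\\ \hline
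$u$ & $1$ & $0$ & $0$\\
$v$ & $T$ & $c_j$ & $K$
\end{tabular}
\end{center}
Call the numbers {\em rich} if they contain $b$ disjoint covers, and {\em poor} if they do not contain $b-d+1$ disjoint covers.

\begin{lemma}\label{gap}
Fix $\eta>0$. One can choose $K$ and rescale $u$ and $v$ so that rich numbers give $OPT\ge1$ and poor numbers give $OPT\le\frac r{r+d}+\eta$. If $h\ge1$, one can instead make the functions normalized, with $OPT\ge2-\eta$ for rich numbers and $OPT\le1+\frac r{r+d}$ for poor numbers.
\end{lemma}
\begin{proof}
Suppose the numbers are rich. Give each agent of the first type one or two major items, using them all. Split the minor items into $b$ covers, and give each agent of the second type a cover or a filler. All bundles are light and full at the levels $(1,T)$, so the allocation is EF1.

Conversely, suppose an EF1 allocation gives the first type more than $r$ major items. Some agent holds two of them, so every agent of the second type has utility at least $T$. At most $d-1$ of these agents hold a major item, and at most $h$ hold a filler. The others hold at least $b-d+1$ disjoint covers. Hence, for poor numbers, the first type gets at most $r$ major items.

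Rescaling either function does not affect EF1. For the first claim, scale to $u(M)=1$ and $v(M)=\eta$. For the second, choose $K\ge(r+d)T/\eta$ and normalize both functions; the major items then have total $v$-value at most $\eta$.
\end{proof}

\subsection{Case 1: both group sizes are fixed}
\begin{theorem}\label{fixedhard}
Fix $n_1,n_2\ge1$ with $n\ge3$, and $\epsilon>0$. For unnormalized functions, it is NP-hard to achieve the ratio $1+\frac1r-\epsilon$. If $\max\{n_1,n_2\}\ge3$, then for normalized functions it is NP-hard to achieve either the additive error $\frac1{r+1}-\epsilon$ or the ratio $1+\frac1{2r+1}-\epsilon$.
\end{theorem}
\begin{proof}
Assume $r=n_1\le n_2$. Take an instance $c_1,\ldots,c_k$ of {\sc Partition}~\cite{GJ79} with sum $2T$, and set $b=2$, $d=1$ and $h=n_2-2$. The numbers are rich for a yes-instance and poor for a no-instance.

Apply Lemma~\ref{gap} with $\eta$ sufficiently small. For unnormalized functions it separates $OPT\ge1$ from $OPT\le\frac r{r+1}+\eta$. If $n_2\ge3$, then $h\ge1$, and for normalized functions it separates $OPT\ge2-\eta$ from $OPT\le\frac{2r+1}{r+1}$. These gaps give the three bounds.
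\end{proof}

Theorems~\ref{main} and~\ref{fixedhard} together prove the table in Section~1.2.

\subsection{Case 2: the size of the larger group is part of the input}
We use the following result from the preprint~\cite{OAI26}; see~\cite{Dor26} for a strengthening.
\begin{quote}
{\em For every fixed integer $c\ge0$, given an integer $b$ and items with rational sizes in $(\frac16,1]$, it is NP-hard to distinguish instances that fit in $b$ unit bins from instances that need more than $b+c$ bins.}
\end{quote}

\begin{theorem}
Fix $n_1=r\ge1$ and $\epsilon>0$, and let $n_2\ge r$ be part of the input. By the result just quoted, it is NP-hard to achieve the ratio $2-\epsilon$ for unnormalized functions, or the ratio $\frac43-\epsilon$ for normalized functions.
\end{theorem}
\begin{proof}
Use the quoted result with $c=24r$. A bin holds at most five items, so we may assume that there are between $b$ and $5b$ items; otherwise the answer is immediate. Pad with items of size zero to obtain sizes $s_1,\ldots,s_{5b}$. Set $c_j=2-s_j$, $T=9$ and $d=h=r$. A cover needs at least five numbers, and five numbers form a cover exactly when their items fit in one bin.

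If $b$ bins suffice, pad each bin to five items. This shows that the numbers are rich.

Now suppose there are $b-r+1$ disjoint covers. As there are only $5b$ numbers, at most $5(r-1)$ of these covers have more than five members. So $z\ge b-6(r-1)$ of them are feasible bins of five items. Packing each remaining item alone uses $z+5(b-z)\le b+24(r-1)$ bins in total. Hence the numbers are poor whenever more than $b+c$ bins are needed.

Lemma~\ref{gap}, with $\frac r{r+d}=\frac12$, gives both bounds.
\end{proof}

\section{Conclusion}
For two types and $n\ge3$, we determined the price of EF1 for all group sizes. For fixed group sizes we determined the approximation threshold for unnormalized functions and, when one group has at least three agents, the additive threshold for normalized functions.

We did not determine the best {\em ratio} for normalized functions. For fixed sizes with $\max\{n_1,n_2\}\ge3$, our results place it between $1+\frac1{2r+1}$ and $\min\{1+\frac1{r+1},\frac{2(n-1)}{n-1+r}\}$. Our normalized hardness results also omit the sizes $(1,2)$ and $(2,2)$, for which Theorem~\ref{priceupper} gives the ratios $\frac43$ and $\frac65$. Another question is whether the $\epsilon$ in Theorem~\ref{main} can be removed, as it can for three agents with unnormalized functions~\cite{MCC25}.

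\end{document}
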